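# Learning Predictive State Representations Without Observability, From Any Sequence Predictor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polynomial guarantees for learning predictive state representations (PSRs) assume that the learner knows tests that reveal the state. We show that a warm start can replace this assumption. Given a roll-in policy, our UCB-type algorithm competes with every history-dependent policy whose predictive states are linearly covered by those of the roll-in. It needs no observability, core tests or resets, and it needs low rank only around the roll-in. Its sample complexity is polynomial, with optimal dependence on coverage and accuracy. It calls a planner and an arbitrary sequence predictor, which need only be accurate on its training distribution. A reward-free variant learns a model that is accurate for all covered policies, and for all policies if well-conditioned tests are supplied. Finally, logs from an unknown policy can replace the roll-in, although logs alone and interaction alone both fail.

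## 1 Introduction

A sequential decision-making problem has rank $r$ if the conditional laws of the future, given the possible histories, span $r$ dimensions. These laws are the predictive states of Littman et al. (2001). A partially observable Markov decision process (POMDP) with $S$ states has rank at most $S$.

Low rank alone does not permit efficient learning, since a combination lock has rank two. PSR theory therefore adds an observability assumption: a few known *core tests* determine the predictive state stably. Under this assumption, Huang, Liang and Yang (2023) gave an upper confidence bound (UCB) algorithm with a last-iterate guarantee, using only maximum likelihood estimation (MLE) and planning.

Two restrictions remain. Informative tests may be long, adaptive and unknown. Also, the validity of their bonus relies on the estimate being a well-conditioned PSR, which excludes general sequence models. In fully observed problems, a standard remedy for hard exploration is a policy that already visits the relevant states. Treating histories as states, however, makes the required density ratios exponential in the horizon.

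*Q1: Does a warm start make every low-rank problem learnable, without observability and with only a generic predictor and a planner?*

Huang et al. also study offline data. Their bound needs observability, a logger that plays the core tests, and a bounded likelihood ratio between entire histories.

*Q2: Can logs from an unknown policy serve as the warm start, with none of these three conditions?*

**Main Contributions:** The answer to both questions is yes.

- Our algorithm, Chain-UCB, competes with all policies of coverage at most $C$ using $\tilde O(r^5H^7A\beta C^2/\epsilon^2)$ episodes (Theorem 1). Here $H$ is the horizon, $A$ is the number of actions, and $\beta$ is the statistical complexity of the predictor.
- A reward-free variant succeeds under either coverage or observability, without being told which holds (Theorem 2). In the setting of Huang et al., it reduces exploration to improper next-observation prediction and planning.
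- Logs yield an executable roll-in with almost the coverage of the logger, without any policy class (Theorem 3).
- The factor $C^2/\epsilon^2$ is optimal. Neither the logs, the interaction nor the rank condition can be dropped, and coverage of hidden states is not enough (Theorem 4).

## 2 Related Work

**Learning POMDPs and PSRs.** Polynomial online bounds assume revealing observations or known stable core tests (Zhan et al., 2023; Chen et al., 2023; Liu et al., 2023; Huang et al., 2023), or hidden states revealed in hindsight (Lee et al., 2023). Discovering the tests is an old problem (James and Singh, 2004).

**Coverage and warm starts.** Kakade and Langford (2002), Bagnell et al. (2003) and Song et al. (2023) exploit covering state distributions. For MDPs, Song et al. (2024) first imitate the logged distribution and then optimize, which is also the plan of Section 5. Our coefficient is a single-policy form of the belief coverage of Zhang and Jiang (2025), whose evaluation results additionally need revealing futures. Jajoo (2026) shows that offline evaluation can be exponentially hard even under both conditions.

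**Learning with queries.** Angluin (1981) learns a deterministic automaton from membership queries, given strings that reach its states. Theorem 1 is a stochastic counterpart, and our reward-free stopping rule resembles the closedness and consistency checks of Angluin (1987).

The closest techniques are those of Liu and Moitra (2024) and Golowich et al. (2025). They learn uncontrolled low-rank and low-logit-rank distributions, respectively, by querying chosen prefixes. From the former we take the representation by sampled histories and the sampling estimate in Lemma 5. The latter solve for coefficients along a whole prefix and add futures under a potential argument, as we do. Our learner cannot query a chosen history, and it must compete with unknown policies.

## 3 Preliminaries

**Problem Setting.** The observation set $\mathcal O$ and action set $\mathcal A$ are finite, $A=|\mathcal A|$, and $H\ge2$. At step $h$ the agent sees $o_h$ and takes $a_h$. Write $x_h=(o_h,a_h)$, $\tau_h=(x_1,\dots,x_h)$ and $\omega_h=(x_{h+1},\dots,x_H)\in\Omega_h$.

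A model is any collection of laws $P(o_{h+1}\mid\tau_h)$, and $P$ denotes the true model. Let $P(\tau)$ and $\pi(\tau)$ be the products of the observation probabilities and of the action probabilities along $\tau$. For a known reward $R(\tau_H)\in[0,1]$, the value is $V^\pi=\sum_{\tau_H}\pi PR$. Policies may be randomized and history-dependent.

**Predictive states.** The predictive state of $\tau_h$ is $\bar\psi(\tau_h)=P(\cdot\mid\tau_h)\in\mathbb R^{\Omega_h}$. Put $\psi(\tau)=P(\tau)\bar\psi(\tau)$.

A *probe* $\rho$ at step $h$ is a policy for steps $h+1,\dots,H$ that ignores the first $h$ steps. For $f\in\mathbb R^{\Omega_h}$ and a distribution $T$ over probes, let
$$\|f\|_\rho=\sum_\omega\rho(\omega)|f(\omega)|,\qquad \|f\|_*=\max_\rho\|f\|_\rho,\qquad \|f\|_T^2=\mathbb E_{\rho\sim T}\|f\|_\rho^2 .$$
A *test* is a vector $v$ with $|v|\le\rho$ for some probe. It runs the probe and reports a number in $[-1,1]$. Its mean outcome is $\phi_v(\tau)=\langle v,\bar\psi(\tau)\rangle$. Write $\|\phi\|_{2,\mu}^2=\mathbb E^\mu[\phi(\tau_h)^2]$.

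**Definition 1 (Rank).** $P$ has *rank at most $r$* if, for every $h$, the states $\bar\psi(\tau_h)$ with $P(\tau_h)>0$ span at most $r$ dimensions. It has *rank at most $r$ around $\mu$* if this holds for the histories with $P(\tau_h)\mu(\tau_{h-1})>0$. We call the relevant span $\mathcal S_h$.

The second condition concerns only histories produced by $\mu$ followed by one arbitrary action.

**Definition 2 (Coverage).** For $\eta\in(0,1/2]$, let
$$c(\tau)=\max_v\frac{|\phi_v(\tau)|}{\|\phi_v\|_{2,\mu}+\eta},\qquad C^\mu_\eta(\pi)=\max_{0\le h<H}\mathbb E^\pi[c(\tau_h)],\qquad C^\mu(\pi)=\sup_\eta C^\mu_\eta(\pi).$$

The constant test gives $c\ge2/3$. If $\bar\psi$ is linear in some feature $y(\tau)$, such as the belief, then Cauchy–Schwarz gives $c(\tau)\le\|y(\tau)\|_{\Sigma^{-1}}$ with $\Sigma=\mathbb E^\mu[yy^\top]$. This norm is read as infinite outside the range of $\Sigma$. In particular $C^\mu(\pi)\le\sqrt{rC_\infty}$, where $C_\infty$ is the history likelihood ratio of Huang et al. Theorem 4(b) has $C^\mu(\pi)\le1$ and $C_\infty=\infty$.

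An *experiment* draws a policy from a fixed distribution and runs it for one episode. Let $\mathtt D_{\mathtt H}^2(p,p')=\frac12\sum(\sqrt p-\sqrt{p'})^2$.

**Assumption 1 (Predictor).** Given $n$ episodes from each of $2H$ experiments, the predictor returns a model $\hat P$. With probability at least $1-\delta'$, each experiment satisfies $\mathbb E_\pi\mathtt D_{\mathtt H}^2(\hat P^\pi,P^\pi)\le\beta/n$. We take $\beta\ge\log(2r/\delta')$.

The model $\hat P$ need not have low rank. MLE over any finite class $\Theta\ni P$ qualifies, with $\beta=O(\log(r|\Theta|/\delta'))$ (Proposition 3).

**Notations.** For $f\in\mathbb R^{\Omega_h}$, let $f|_x=f(x,\cdot)$ and $f[o]=\sum_\omega\rho(\omega)f(o,a,\omega)$. For every vector to which we apply it, $f[o]$ is independent of $a$ and $\rho$. For $u\in\mathbb R^n$, let $\|u\|^2=\frac1n\sum_iu_i^2$. We fix $\eta\le1/2$ with $1/\eta$ an integer, and set
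$$K=\lceil2rH\log_2(4r/\eta)\rceil,\quad B=r\sqrt K,\quad \lambda=36BH,\quad \delta'=\frac{\delta}{6HK},\quad n=\Big\lceil\frac{640\,rA\beta}{\eta^2}\Big\rceil .$$

## 4 Online Learning Without Observability

Chain-UCB writes predictive states as signed combinations of sampled roll-in histories. It treats two combinations as interchangeable until a probe separates them. When this optimism misleads the planner, the failed policy supplies new probes.

### 4.1 Algorithm

**Exploration.** Let $T_j^0$ be arbitrary initial probe distributions. In round $k$, let $\bar T_j$ be the uniform mixture of $T^0_j,\dots,T_j^{k-1}$, with $\bar T_H$ trivial. For each $j\in[H]$, run two experiments $n$ times each:

1. Follow $\mu$ for $j$ steps, then a probe from $\bar T_j$.
2. Follow $\mu$ for $j-1$ steps, take a uniform action, then follow a probe from $\bar T_j$.

Fit $\hat P$. Then draw $n$ fresh episodes $\tau^1,\dots,\tau^n$ from $\mu$, called *anchors*.

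**Clipped model estimation.** For each $0\le h<H$, choose a distribution $q$ on $\mathcal O$ that minimizes the convex function
$$\frac1n\sum_{i,o}\Big(\sqrt{\hat P(o\mid\tau^i_h)}-\sqrt{rq(o)}\Big)_+^2. \tag{1}$$
We suppress the step index of $q$. Define
$$Q^i_h(\omega_h)=\hat P(\omega_h\mid\tau_h^i)\min\Big\{1,\frac{rq(o_{h+1})}{\hat P(o_{h+1}\mid\tau^i_h)}\Big\},\qquad \hat\Psi_hu=\frac1n\sum_iu_iQ_h^i .$$
For $x=(o,a)$, let $d_{j,x}$ be any seminorm with
$$\Big|d_{j,x}(u,u')-\big\|\hat\Psi_ju-(\hat\Psi_{j-1}u')|_x\big\|_{\bar T_j}\Big|\le\eta\big(\|u\|+q(o)\|u'\|\big). \tag{2}$$
The slack lets us compute it by simulating $\hat P$.

**Design of UCB with chains.** A *level function* $\ell$ assigns a number in $(0,1]$ to each history of length $1,\dots,H-1$. Given $\ell$, we define optimistic probabilities $p$ recursively from $p(\emptyset)=1$. Put $m(\tau)=\ell(\tau)p(\tau)$ and $m(\emptyset)=\eta$.

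A *chain* for $\tau_h$, where $h<H$, is a sequence $u_0=\mathbf 1,u_1,\dots,u_h\in\mathbb R^n$ with
$$\eta\|u_j\|+d_{j,x_j}(u_j,u_{j-1})\le m(\tau_j),\qquad j=1,\dots,h. \tag{3}$$
Let $U(\tau_h,o)$ be the maximum of $(\hat\Psi_hu_h)[o]$ over chains. Set it to zero if this maximum is negative or no chain exists.

The history $\tau_h$ is *flagged* if $\sum_oU(\tau_h,o)>(1+1/H)p(\tau_h)$. Set $p(\tau_h,o,a)=0$ if $\tau_h$ is flagged, and $p(\tau_h,o,a)=U(\tau_h,o)$ otherwise. Thus $\sum_{\tau_h}\pi p\le(1+1/H)^h\le e$ for every $\pi$.

**Design of the greedy policy and termination.** Define
$$W_R=\sum_{\tau_H}\pi pR,\qquad F=\sum_{\tau\text{ flagged}}\pi p,\qquad L=\sum_{j=1}^{H-1}\sum_{\tau_j}\pi m,\qquad J(\pi,\ell)=W_R+F-\lambda L .$$
A flagged history earns the maximal reward. The planner may loosen (3) by raising the level, but pays for doing so.

The pair $(\pi,\ell)$ also defines a probe distribution $T_j(\pi,\ell)$ for $1\le j<H$. Before normalization, it gives weight $\eta$ to the uniformly random probe, and weight
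$$\pi(\tau_j)\big(m(\tau_j)+q(o_j)m(\tau_{j-1})\big) \tag{4}$$
to the probe $\pi(\cdot\mid\tau_j)$. This probe acts as $\pi$ would have acted after $\tau_j$.

> **Algorithm 1 (Chain-UCB).** For $k=1,\dots,K$:
> 1. Collect data, fit $\hat P$, and draw anchors.
> 2. Maximize $J$ over policies and over level functions with values in $\{\eta,2\eta,\dots,1\}$. Call the maximizer $(\pi_k,\ell_k)$.
> 3. Run $\pi_k$ for $n$ episodes. If its average reward is at least $J(\pi_k,\ell_k)-2\lambda H\eta$, output $\bar\pi=\pi_k$ and stop.
> 4. Set $T_j^k=T_j(\pi_k,\ell_k)$ for all $j$.

> **Algorithm 2 (Reward-free variant).** Set $\pi_0=\mu$, $\ell\equiv\sqrt\eta$ and $\epsilon_0=240BH^2\sqrt\eta$. Write $W_1$ for $W_R$ with $R\equiv1$. For $k=1,\dots,K$:
> 1. Perform step 1 above, replacing $\mu$ by the uniform mixture $\bar\mu$ of $\pi_0,\dots,\pi_{k-1}$.
> 2. Let $\pi_k$ maximize $\max\{W_1+2F-1,\ 1-W_1\}$. If the maximum is at most $\epsilon_0$, output $p$ and stop.
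> 3. Set $T_j^k=T_j(\pi_k,\ell)$ for all $j$.

**Remark 1 (Computation).** Consider the process that emits $o$ with probability $p(\tau,o,a)/((1+1/H)p(\tau))$ and otherwise ends. Treat the level as part of the action. Then $W_R$, $F$ and $L$ are expected returns in this known process, with rewards at step $h$ scaled by $(1+1/H)^h$.

Each transition requires $|\mathcal O|$ second-order cone programs of polynomial size (Lemma 5), which we regard as solved exactly. Rejection sampling draws from (4) in $O(1/\eta)$ expected trials. As in Huang et al., planning is an oracle and is intractable in the worst case. Their planner receives a PSR, whereas ours receives this process.

### 4.2 Theoretical Results

**Theorem 1.** *Suppose Assumption 1 holds and $P$ has rank at most $r$ around $\mu$. With probability at least $1-\delta$, Algorithm 1 stops within $K$ rounds, and*
$$\forall\pi,\qquad V^\pi-V^{\bar\pi}\le1000\,BH^2\eta\;C_\eta^\mu(\pi).$$
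*Hence $\bar\pi$ is within $\epsilon$ of every policy with $C^\mu(\pi)\le C$, for a suitable $\eta$, after*
$$\tilde O\big(r^5H^7A\beta\,C^2/\epsilon^2\big)$$
*episodes and $\tilde O(rH)$ calls to the predictor and the planner.*

Three features are worth noting. **First,** no conditioning parameter appears, and $|\mathcal O|$ enters the sample complexity only through $\beta$. **Second,** the guarantee concerns the last iterate and holds against all policies at once. **Third,** the environment may have exponential rank away from the roll-in.

*Proof Sketch of Theorem 1.* **(a) Estimation.** In-distribution accuracy makes (3) correct, up to small errors, for the probes already tried. **(b) Optimism.** The true states of a covered policy form cheap chains, so $\max J$ nearly dominates its value. **(c) Accuracy.** The error of a chain is a sum of one-step residuals propagated by the true dynamics, so errors do not multiply over time. The residuals lie in $r$ dimensions and are small under the old probes. If they matter under $\pi_k$, the new probes double a determinant, and this can happen only $\tilde O(rH)$ times. Appendix C has the details.

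For the reward-free variant, let $\Lambda\in[1,\infty]$ be the least constant such that $\|f\|_*\le\Lambda\|f\|_{T_j^0}$ for all $f\in\mathcal S_j$ and $1\le j<H$.

**Theorem 2.** *Suppose Assumption 1 holds and $P$ has rank at most $r$. With probability at least $1-\delta$, Algorithm 2 stops within $K$ rounds, and*
$$\forall\pi,\qquad\sum_{\tau_H}\pi(\tau_H)\,|p(\tau_H)-P(\tau_H)|\le2\epsilon_0\min\{C^\mu_\eta(\pi),\Lambda\}.$$

Consider a $\gamma$-well-conditioned PSR in the sense of Huang et al., and let $T_j^0$ be uniform over its at most $Q_A$ core action sequences $\mathbf a$. Their assumption gives $\|f\|_*\le\gamma^{-1}\sum_{\mathbf a}\|f\|_{\mathbf a}$, so $\Lambda\le Q_A/\gamma$. Theorem 2 then gives all-policy accuracy $\epsilon$ from $\mathrm{poly}(r,H,A,Q_A/\gamma,\beta,1/\epsilon)$ episodes, for any $\mu$ and any predictor. The rate is $\epsilon^{-4}$, compared with their $\epsilon^{-2}$ for proper MLE.

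Proposition 3 and the bound after Definition 2 specialize Theorem 1 to POMDPs.

**Corollary 1.** *In every POMDP with $S$ states, Algorithm 1 with MLE comes within $\epsilon$ of all policies with $C^\mu(\pi)\le C$, using $\tilde O(S^7H^9|\mathcal O|A^2C^2/\epsilon^2)$ episodes. If the hidden state is a function of the entire history, then $C^\mu(\pi)^2\le S\max_{h,s}\Pr^\pi(s_h=s)/\Pr^\mu(s_h=s)$.*

## 5 Learning From Offline Logs

Now $\mu$ is unknown and cannot be executed. We only have $n_0$ independent episodes $\tau^i$ from it. With no policy class we cannot hope to clone $\mu$, so we reproduce only its coverage.

### 5.1 Algorithm

**Confidence set.** Let $\Theta$ be a finite class of models of rank at most $r$. Put $\mathcal L(\theta)=\prod_iP_\theta(\tau^i)$, which does not involve $\mu$, and
$$\mathcal B=\Big\{\theta:\ \mathcal L(\theta)\ge\frac{\delta}{|\Theta|}\max_{\theta'}\mathcal L(\theta')\Big\}.$$

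**Roll-in design.** Let $\phi_{\theta,v}$ be the mean outcome of test $v$ in model $\theta$. Choose any policy $\nu$ such that, for all $\theta\in\mathcal B$, all $h<H$ and all tests $v$,
$$\frac1{n_0}\sum_i\phi_{\theta,v}(\tau_h^i)^2\le2\,\mathbb E_\theta^\nu[\phi_{\theta,v}(\tau_h)^2]+\eta^2. \tag{5}$$
Then run Algorithm 1 or 2 with roll-in $\nu$. We make no claim that (5) can be solved efficiently.

### 5.2 Theoretical Results

**Theorem 3.** *Let $n_0=\lceil16r\eta^{-2}\log(2rH|\Theta|^2/\delta^2)\rceil$. Suppose some $P'\in\Theta$ has $\|P-P'\|_*\le\min\{\delta/n_0,\eta^2/25\}$. With probability at least $1-4\delta$, a solution of (5) exists, and every solution satisfies $C^\nu_\eta(\pi)\le3C_\eta^\mu(\pi)$ for all $\pi$.*

The net in Appendix B supplies such a class for all rank-$r$ models, with $\log|\Theta|=\tilde O(r^2|\mathcal O|AH^2)$. So in every POMDP, polynomially many logs and episodes suffice to compete with the covered policies. The next result shows that the ingredients are needed.

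**Theorem 4.** *For each $D\ge2$ there are classes of at most $4^D$ models, with $H=O(D)$ and $A\le3$, as follows. In (b)–(d) an optimal policy $\pi^*$ has value 1, and the learner's value is averaged over the class.*

*(a) The rank is 2 and $C^\mu(\pi)\le C=2^{D/2}$ for all $\pi$. For $\epsilon\le1/12$, finding an $\epsilon$-optimal policy with probability $3/4$ takes $\Omega(C^2/\epsilon^2)$ episodes.*

*(b) There are four states and $C^\mu(\pi^*)\le1$. Any number of logs without interaction gives value at most $2^{-D}$. Without logs or access to $\mu$, $M$ episodes give value at most $(2M+1)2^{-D}$.*

*(c) There are two states, and a known $\mu$ covers the hidden states of $\pi^*$ with ratio 2. Yet $M$ episodes give value at most $\frac12+(M+1)2^{-D}$.*

*(d) A known $\mu$ has $C^\mu(\pi^*)\le2$, but the rank is unrestricted. Then $M$ episodes give value at most $\frac12+(M+1)/(2^D-1)$.*

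## 6 Conclusion

Low-rank problems can be learned from known histories as well as from known tests. In both cases, in-distribution prediction and planning suffice, and logs can supply the histories. The exponents of $r$ and $H$ are unlikely to be tight. An $\epsilon^{-2}$ rate in Theorem 2 and an oracle-efficient solution of (5) remain open.

## A Properties of Predictive States

Mixtures of probes are probes. Hence the tests form a compact convex set, and $\|f\|_*=\max_v\langle v,f\rangle$. A probe may choose its continuation after seeing $x$, so every action rule satisfies
$$\sum_{x=(o,a)}\pi(a\mid o)\,\|f|_x\|_*\le\|f\|_*. \tag{6}$$
For $f,g\ge0$ and $\Delta=(\sqrt f-\sqrt g)^2$, Cauchy–Schwarz gives
$$\|f-g\|_\rho^2\le2(\|f\|_\rho+\|g\|_\rho)\|\Delta\|_\rho,\qquad\big(\sqrt{\|f\|_\rho}-\sqrt{\|g\|_\rho}\big)^2\le\|\Delta\|_\rho. \tag{7}$$

**Proposition 1.** *If predictive states $P_1,\dots,P_n$ span at most $r$ dimensions, then $\|\max_iP_i\|_*\le r$. Moreover, some distribution $q^*$ has $P_i[o]\le rq^*(o)$ for all $i,o$.*

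*Proof.* Choose a basis of maximal volume among the $P_i$. By Cramer's rule, every $P_i$ has coefficients in $[-1,1]$. It is therefore bounded pointwise by the sum of the basis vectors. Both claims follow. ∎

**Proposition 2.** *Suppose $P$ has rank at most $r$ around $\mu$. Let $\|\cdot\|_{2,n}$ be the empirical norm on $n$ independent histories of length $h$ drawn under $\mu$. With probability at least $1-2re^{-n\eta^2/(16r)}$, all tests satisfy*
$$\|\phi_v\|_{2,\mu}^2\le2\|\phi_v\|_{2,n}^2+\eta^2,\qquad\|\phi_v\|_{2,n}^2\le2\|\phi_v\|_{2,\mu}^2+\eta^2.$$

*Proof.* On the support of $P^\mu$, the $\phi_v$ span a space of dimension at most $r$. By Kiefer and Wolfowitz (1960), some distribution $\xi$ satisfies $\|\phi\|_\infty^2\le r\,\mathbb E_\xi\phi^2$ on that space. An orthonormal basis in $L_2(\xi)$ gives $\phi_v(\tau)=\langle w_v,y(\tau)\rangle$ with $\|w_v\|_2\le1$ and $\|y\|_2^2\le r$.

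Let $\Sigma=\mathbb E^\mu[yy^\top]+\eta^2I$. The positive matrices $\Sigma^{-1/2}(y_iy_i^\top+\eta^2I)\Sigma^{-1/2}$ have mean $I$ and norm at most $b=2r/\eta^2$. By the matrix Chernoff bound (Tropp, 2012), their average lies between $I/2$ and $2I$, except with probability $2re^{-n/(8b)}$. Evaluate the quadratic forms at $\Sigma^{1/2}w_v$. ∎

## B General MLE Analysis

An *$\alpha$-optimistic net* of a class is a finite set of functions such that each model $P_\theta$ has a member $\bar P\ge P_\theta$ with $\|\bar P-P_\theta\|_*\le\alpha$. A finite class is its own net.

The models of rank at most $r$ have such a net of log-size $\tilde O(r^2|\mathcal O|AH^2)$, with logarithmic dependence on $1/\alpha$ (Liu et al., 2023; Proposition 3 of Huang et al.). Keeping one model under each member gives a $2\alpha$-net consisting of models.

**Proposition 3.** *Suppose a class contains $P$ and has a $(2Hn)^{-2}$-optimistic net of size $N$. Then MLE on the pooled data satisfies Assumption 1 with $\beta=1+\log(2rN/\delta')$.*

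*Proof.* Let $h_e$ be the average squared Hellinger error of $\theta$ in experiment $e$, and let $\bar P$ cover $\theta$. An episode of that experiment has $\mathbb E\sqrt{\bar P/P}\le1-h_e+1/(2Hn)$. If some $h_e>\beta/n$, Markov's inequality gives $\Pr[\prod\bar P/P\ge1]\le e^{1-\beta}$. The member covering the MLE has $\prod\bar P/P\ge1$. A union bound over the net finishes the proof. ∎

## C Proof of Theorem 1

Steps 1–3 concern a single round $k$ of either algorithm, and $\mu$ denotes that round's roll-in. Let $\Psi_hu=\frac1n\sum_iu_i\bar\psi(\tau^i_h)$, so that $\Psi_0\mathbf1=P$.

### C.1 Step 1: Estimation Guarantee

Call a pair $(i,o)$ *heavy* at step $h$ if $P(o\mid\tau^i_h)>4rq(o)$. Define $\Psi'_h$ as $\Psi_h$, except that $\bar\psi(\tau_h^i)(\omega_h)$ is replaced by zero when $(i,o_{h+1})$ is heavy. For $1\le j<H$, put
$$\zeta_{j,x}(u,u')=\Psi_ju-(\Psi'_{j-1}u')|_x .$$
Since $\bar\psi(\tau)|_x=P(o\mid\tau)\bar\psi(\tau,x)$, we have
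$$\zeta_{j,x}(u,u')\in\mathcal S_j,\qquad\|\zeta_{j,x}(u,u')\|_*\le\|u\|+4rq(o)\|u'\|. \tag{8}$$

**Lemma 1.** *Condition on earlier rounds. With probability at least $1-(3H+2)\delta'$, each step has nonnegative functions $t,G,g$ with $\sum_xt(x)\le1$, $\|G\|_*\le\eta$ and $\sum_og(o)\le\eta$, for which the following hold. Write $\kappa(x)=q(o)+\sqrt{q(o)t(x)}$. For all $u,u',v$:*

*(a) $\big|d_{j,x}(u,u')-\|\zeta_{j,x}(u,u')\|_{\bar T_j}\big|\le2\eta\|u\|+\eta\kappa(x)\|u'\|$.*

*(b) $|(\Psi_h-\Psi_h')u|\le\|u\|\,G$ pointwise.*

*(c) $|((\hat\Psi_h-\Psi_h)u)[o]|\le\|u\|\,g(o)$.*

*(d) $\|\phi_v\|_{2,\mu}\le2\|\phi_v\|_{2,n}+\eta$, where the empirical norm is over the anchors.*

*Proof.* We spend $\delta'$ on Assumption 1, $\delta'$ on (2), and $H\delta'$ on Proposition 2, which gives (d).

Fix $h<H$. Write $P_i=\bar\psi(\tau_h^i)$, $Q_i=Q^i_h$ and $\Delta_i=(\sqrt{Q_i}-\sqrt{P_i})^2$. Consider an experiment that follows $\mu$ for $h$ steps and then a random probe $\rho$.

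The Hellinger distance between conditional laws, in root mean square, is at most the distance between the joint laws plus that between the marginals. It is therefore at most twice the joint distance, which gives
$$\mathbb E^\mu\,\mathbb E_\rho\Big\|\Big(\sqrt{\hat P(\cdot\mid\tau_h)}-\sqrt{P(\cdot\mid\tau_h)}\Big)^2\Big\|_\rho\le\frac{8\beta}n .$$
The integrand lies in $[0,2]$, and the anchors are independent of $\hat P$. By the Chernoff bound, its average over the anchors is at most $16\beta/n$, except with probability $e^{-4\beta/3}\le\delta'$. This costs $2H\delta'$ over all experiments.

In the same squared distance, the effect of clipping equals (1), for every probe. By (7), the value of (1) at the distribution $q^*$ of Proposition 1 is at most $16\beta/n$. The triangle inequality now gives
$$\frac1n\sum_i\mathbb E_\rho\|\Delta_i\|_\rho\le s^2:=\frac{64\beta}n\le\frac{\eta^2}{10rA}. \tag{9}$$

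(a) Taking $h=j$, (7), (9) and Cauchy–Schwarz give $\|(\hat\Psi_j-\Psi_j)u\|_{\bar T_j}\le2s\|u\|\le\eta\|u\|$.

Next take $h=j-1$ and set
$$t(x)=\frac1{As^2n}\sum_i\mathbb E_{\rho\sim\bar T_j}\|\Delta_i|_x\|_\rho .$$
The experiment with a uniform action gives $\sum_xt(x)\le1$. Recall that $Q_i[o]\le rq(o)$. If $(i,o)$ is not heavy, (7) gives $\|(Q_i-P_i)|_x\|_\rho^2\le10rq(o)\|\Delta_i|_x\|_\rho$. If it is heavy, (7) gives
$$\|\Delta_i|_x\|_\rho\ge P_i[o]/4\ge rq(o), \tag{10}$$
so $\|Q_i|_x\|_\rho^2\le rq(o)\|\Delta_i|_x\|_\rho$. Cauchy–Schwarz over $i$ yields
$$\|((\hat\Psi_{j-1}-\Psi'_{j-1})u')|_x\|_{\bar T_j}\le\eta\sqrt{q(o)t(x)}\,\|u'\|.$$
Adding the two errors to (2) proves (a).

(b) Let $G^2=\frac1n\sum_iP_i^2\mathbf 1\{\text{heavy}\}$, which is at most $(\max_iP_i)\cdot\frac1n\sum_iP_i\mathbf1\{\text{heavy}\}$. Under every probe, the first factor has mass at most $r$ by Proposition 1. The second has mass at most $4s^2$ by (9) and (10). Hence $\|G\|_*\le2\sqrt r\,s\le\eta$.

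(c) Let
$$g(o)^2=\frac1n\sum_i(Q_i[o]-P_i[o])^2\le2r\big(q(o)+q^*(o)\big)\frac1n\sum_i\big(\sqrt{Q_i[o]}-\sqrt{P_i[o]}\big)^2 .$$
Cauchy–Schwarz, (7) and (9) give $\sum_og(o)\le2\sqrt r\,s\le\eta$. ∎

From now on we work on this event. For every action rule,
$$\sum_x\pi(a\mid o)\kappa(x)\le2,\qquad\sum_x\pi(a\mid o)\big(\sqrt{q(o)}+\sqrt{t(x)}\big)^2\le4. \tag{11}$$

### C.2 Step 2: Optimism for Covered Policies

**Lemma 2.** *Fix $\pi$ and let $C=C_\eta^\mu(\pi)$. There is a function $m^*\ge0$ on histories of length $1,\dots,H-1$, with $\sum_{\tau_j}\pi m^*\le16\eta C$ for each $j$, such that every level function satisfies*
$$\sum_{\tau_H}\pi\,(P-p)_+\le F+4H\eta C+\sum_{j=1}^{H-1}\sum_{\tau_j}\pi p\,\mathbf1\{m<m^*\}.$$

*Proof.* Let $\tau$ have length $h<H$. The minimax theorem and Lemma 1(d) give
$$\min_{\|u\|\le2c(\tau)}\|\bar\psi(\tau)-\Psi_hu\|_*=\max_v\big(\phi_v(\tau)-2c(\tau)\|\phi_v\|_{2,n}\big)\le2\eta c(\tau).$$
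Multiply a minimizer by $P(\tau)$ to obtain $u(\tau)$, and take $u(\emptyset)=\mathbf1$. With $z(\tau)=\Psi_hu(\tau)-\psi(\tau)$, we get
$$\sum_{\tau_h}\pi\|u(\tau_h)\|\le2C,\qquad\sum_{\tau_h}\pi\|z(\tau_h)\|_*\le2\eta C. \tag{12}$$

Let $m^*(\tau_j)$ be the left side of (3) at $u(\tau_j),u(\tau_{j-1})$. Since $\psi(\tau_j)=\psi(\tau_{j-1})|_{x_j}$, the residual of these two vectors is
$$\zeta=z(\tau_j)-z(\tau_{j-1})|_{x_j}+\big((\Psi_{j-1}-\Psi'_{j-1})u(\tau_{j-1})\big)|_{x_j}.$$
Lemma 1(a) gives $m^*(\tau_j)\le3\eta\|u(\tau_j)\|+\eta\kappa(x_j)\|u(\tau_{j-1})\|+\|\zeta\|_*$. By (6), (11), (12) and Lemma 1(b),
$$\sum_{\tau_j}\pi m^*\le(6+4+2+2+2)\eta C=16\eta C .$$

Call a history *short* if $m<m^*$ there. Cut each trajectory at its first prefix that is short, flagged or complete.

Suppose the cut is at $\tau=(\tau',o,a)$. Then the vectors $u(\cdot)$ form a chain for $\tau'$, and $\tau'$ is not flagged. By Lemma 1(c),
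$$P(\tau)\le p(\tau)+|z(\tau')[o]|+g(o)\|u(\tau')\|.$$
Weighted by $\pi$ and summed over all histories, the last two terms total at most $4H\eta C$, by (12). For a cut at $\emptyset$ we have $P=p=1$.

A cut at a complete trajectory contributes only these error terms to $\sum\pi(P-p)_+$. The extensions of any other cut $\tau$ contribute at most $\pi(\tau)P(\tau)$, and that $\tau$ is flagged or short. Summing over the cuts proves the lemma. ∎

### C.3 Step 3: Accuracy of Chains

For $1\le j<H$, define a norm on $\mathcal S_j$ by
$$N_j^k(f)=\max\Big\{\frac\eta{4r}\|f\|_*,\ \max_{i<k}\|f\|_{T_j^i}\Big\}.$$
Lemma 4 provides a basis $(e_{j,i})_i$ with $N^k_j(e_{j,i})\le1$ and $|f|\le N_j^k(f)\sum_i|e_{j,i}|$ pointwise.

**Lemma 3.** *Fix $(\pi,\ell)$ and $\sigma\ge1$. Suppose $\|e_{j,i}\|_{T_j(\pi,\ell)}\le\sigma$ for all $j,i$. With $E=6\sigma B(L+H\eta)$,*
$$\sum_{\tau_H}\pi\,(p-P)_+\le E,\qquad F\le2HE .$$

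*Proof.* Take any chain for $\tau_h$ and write $\zeta_j=\zeta_{j,x_j}(u_j,u_{j-1})$. We have $\eta\|u_j\|\le m(\tau_j)$ for all $j\ge0$. Also $\|\cdot\|_{T^i_j}\le\sqrt K\|\cdot\|_{\bar T_j}$ for $i<k$. Hence (3), (8) and Lemma 1(a) give
$$N_j^k(\zeta_j)\le\sqrt K\,b(\tau_j),\qquad b(\tau_j):=2m(\tau_j)+\kappa(x_j)m(\tau_{j-1}).$$

For any completion $\tau_H$ of $\tau_h$, telescoping gives
$$(\Psi_hu_h)(\omega_h)-P(\tau_H)=\sum_{j=1}^h\big[(\Psi_ju_j)(\omega_j)-(\Psi_{j-1}u_{j-1})(\omega_{j-1})\big].$$
By Lemma 1(b), its absolute value is at most
$$\Gamma(\tau_H)=\sum_{j=1}^{H-1}\Big[\sqrt K\,b(\tau_j)\sum_i|e_{j,i}(\omega_j)|+\frac{m(\tau_{j-1})}\eta G(\omega_{j-1})\Big].$$
This bound does not depend on the chain, so different trajectories may use unrelated chains.

Let $L_j=\sum_{\tau_j}\pi m$, with $L_0=\eta$. The normalizer of $T_j(\pi,\ell)$ is $Z_j=L_j+L_{j-1}+\eta$, and $\sum_jZ_j\le2L+H\eta$. By Cauchy–Schwarz,
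$$b(\tau_j)^2\le\big(m(\tau_j)+q\,m(\tau_{j-1})\big)\big(4m(\tau_j)+(\sqrt q+\sqrt t)^2m(\tau_{j-1})\big).$$
The first factor appears in (4). By (11), the second has $\pi$-weighted sum at most $4Z_j$. A second application of Cauchy–Schwarz gives
$$\sum_{\tau_j}\pi(\tau_j)\,b(\tau_j)\,\|e_{j,i}\|_{\pi(\cdot\mid\tau_j)}\le2\sigma Z_j .$$
Therefore $\sum_{\tau_H}\pi\Gamma\le2\sigma B(2L+H\eta)+L+\eta$.

For $\tau=(\tau_h,o,a)$, write $U(\tau)=U(\tau_h,o)$. If $U(\tau)>0$, it is attained by a chain, and Lemma 1(c) gives
$$|U(\tau)-P(\tau)|\le\sum_\omega\pi(\omega\mid\tau)\Gamma(\tau,\omega)+m(\tau_h)g(o)/\eta .$$
Let $\mathcal T$ be any set of nonempty histories with $U>0$, none of which is a prefix of another. Summing over it gives
$$\sum_{\tau\in\mathcal T}\pi\,|U-P|\le\sum_{\tau_H}\pi\Gamma+L+\eta\le E. \tag{13}$$
Taking the complete trajectories with $p>0$ proves the first claim.

If $p(\tau)=0$, then (3) forces the last vector of any chain to vanish, so $U(\tau,\cdot)=0$. Hence flagged histories have $p>0$, and none is a prefix of another. A flagged history satisfies
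$$\frac{p(\tau)}H<\sum_oU(\tau,o)-p(\tau)\le\sum_{o:\,U(\tau,o)>0}|U(\tau,o)-P(\tau,o)|+|P(\tau)-p(\tau)|.$$
Multiply by $\pi(\tau)$ and sum. Apply (13) to the children with $U>0$, and again to the nonempty flagged histories themselves. This gives $F/H\le2E$. ∎

### C.4 Completing the Proof

With probability at least $1-\delta$, Lemma 1 holds in every round and every average reward is within $\eta$ of its mean. The latter uses Hoeffding's inequality.

*Termination.* For each $j$, the norms $N_j^k$ increase with $k$, by a total factor of at most $4r/\eta$. Suppose the algorithm never stops. By Lemma 4 and the choice of $K$, some round has $\|e_{j,i}\|_{T_j^k}\le2$ for all $j,i$. In that round, Lemma 3 gives
$$W_R+F\le V^{\pi_k}+3HE=V^{\pi_k}+\lambda(L+H\eta).$$
Thus $J(\pi_k,\ell_k)\le V^{\pi_k}+\lambda H\eta$, and the stopping test passes. This is a contradiction.

*Optimality.* Consider the final round and any $\pi$, and let $C=C_\eta^\mu(\pi)\ge2/3$. Define $\ell(\tau)$ as the least grid value with $\ell(\tau)p(\tau)\ge m^*(\tau)$, or as 1 if there is none. This recursion is valid because $p(\tau)$ depends only on the levels of proper prefixes.

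For this choice $m\le m^*+\eta p$, so $L\le H\eta(16C+e)\le21H\eta C$. Moreover, $m<m^*$ implies $p<m^*$. Lemma 2 yields
$$V^\pi\le W_R+F+20H\eta C\le J(\pi,\ell)+22\lambda H\eta C .$$
By the choice of $(\pi_k,\ell_k)$ and the stopping test, $J(\pi,\ell)\le V^{\bar\pi}+(2\lambda H+1)\eta$. Hence
$$V^\pi-V^{\bar\pi}\le26\lambda H\eta C\le1000BH^2\eta C .$$
The algorithm uses at most $K(2H+2)n$ episodes. Taking $\eta=\tilde\Theta(\epsilon/(r^{3/2}H^{5/2}C))$ gives the stated count. ∎

## D Proof of Theorem 2

Work on the event that Lemma 1 holds in all rounds. With $\ell\equiv\sqrt\eta$ we have $L+H\eta\le4H\sqrt\eta$, so Lemma 3 has $E\le24\sigma BH\sqrt\eta$. Also, $m<m^*$ implies $p<m^*/\sqrt\eta$. Lemma 2 therefore gives
$$\sum_{\tau_H}\pi(P-p)_+\le F+20H\sqrt\eta\;C^{\bar\mu}_\eta(\pi). \tag{14}$$

*Termination.* For $1\le j<H$, apply Lemma 4 also to the span of the functions $\phi_v$ on histories with $P(\tau_j)>0$. Use the norms
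$$\tilde N_j^k(\phi)=\max\Big\{\eta\|\phi\|_\infty,\ \max_{i<k}\|\phi\|_{2,\pi_i}\Big\}.$$
The two families of norms together have at most $2(H-1)r\log_2(4r/\eta)<K$ exceptional rounds.

In any other round, Lemma 3 applies to $\pi_k$ with $\sigma=2$. Let $(\tilde e_i)$ be the basis for $\tilde N_j^k$. Since $\tilde N_j^k(\phi_v)\le\sqrt K(\|\phi_v\|_{2,\bar\mu}+\eta)$, we have $c\le\sqrt K\sum_i|\tilde e_i|$. Since $\|\tilde e_i\|_{2,\pi_k}\le2$ and $c(\emptyset)\le1$, it follows that $C_\eta^{\bar\mu}(\pi_k)\le2B$. Lemma 3 and (14) now give
$$W_1+2F-1\le5HE\le\epsilon_0,\qquad1-W_1\le2HE+40BH\sqrt\eta\le\epsilon_0 .$$
So the algorithm stops.

*Accuracy.* At termination, both quantities are at most $\epsilon_0$ for every $\pi$. Using (14) and $C^{\bar\mu}_\eta\le\sqrt KC_\eta^\mu$,
$$\sum\pi|p-P|=W_1-1+2\sum\pi(P-p)_+\le\epsilon_0+40H\sqrt{\eta K}\,C^\mu_\eta(\pi)\le2\epsilon_0C_\eta^\mu(\pi).$$
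If $\Lambda<\infty$, then $\|e_{j,i}\|_*\le\Lambda N_j^k(e_{j,i})\le\Lambda$. So Lemma 3 applies to every $\pi$ with $\sigma=\Lambda$, and
$$\sum\pi|p-P|=1-W_1+2\sum\pi(p-P)_+\le\epsilon_0+48\Lambda BH\sqrt\eta\le2\epsilon_0\Lambda.\qquad∎$$

## E Proof of Theorem 3

Let $\alpha=\|P-P'\|_*$. Except with probability $n_0\alpha\le\delta$, the logs can be coupled with logs from $P'$, so assume that they come from $P'$. Markov's inequality for likelihood ratios and a union bound give $P'\in\mathcal B$, except with probability $\delta$.

We next show that $\mu$ solves (5). Let $\mathcal F_\theta$ be the event that it violates a constraint of $\theta$. Proposition 2, applied in model $\theta$, gives $\Pr_\theta(\mathcal F_\theta)\le\delta^2/|\Theta|^2$. On the event $\theta\in\mathcal B$ we have $\mathcal L(P')\le(|\Theta|/\delta)\mathcal L(\theta)$. The action probabilities are the same in both models, so a change of measure gives
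$$\Pr\nolimits_{P'}(\mathcal F_\theta,\ \theta\in\mathcal B)\le\delta/|\Theta| .$$
Thus $\mu$ is feasible, except with probability $\delta$.

Now let $\nu$ be any solution. Except with probability $\delta$, Proposition 2 and (5) give, in model $P'$,
$$\|\phi_v\|_{2,\mu}^2\le4\|\phi_v\|_{2,\nu}^2+3\eta^2 .$$

It remains to pass to $P$. A policy can follow $\pi$ for $h$ steps and then choose its probe according to $\tau_h$. Hence $\sum_{\tau_h}\pi\|\psi-\psi'\|_*\le\alpha$, and so $\mathbb E^\pi\|\bar\psi-\bar\psi'\|_*\le2\alpha$. Each second moment above therefore changes by at most $5\alpha$ between the models. Since $25\alpha\le\eta^2$, model $P$ satisfies $\|\phi_v\|_{2,\mu}^2\le4\|\phi_v\|_{2,\nu}^2+4\eta^2$. Consequently $\|\phi_v\|_{2,\mu}+\eta\le3(\|\phi_v\|_{2,\nu}+\eta)$, which proves the claim. ∎

## F Proof of Theorem 4

The secrets are uniform strings $w,w'\in\{0,1\}^D$. All unspecified observations are blank.

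(a) The agent enters $D$ bits. The last observation, which is also the reward, is Bernoulli with mean $\frac12+3\epsilon$ if the bits equal $w$, and mean $\frac12$ otherwise. Under uniform $\mu$, every reachable history of length $h\le D$ has probability $2^{-h}$, so $c\le2^{D/2}$.

An $\epsilon$-optimal policy plays $w$ with probability at least $2/3$, and so identifies it. In the null model with all means $\frac12$, the learner identifies $w$ with probability at most $1/4$. After $M$ episodes, the KL divergence from the null model, averaged over $w$, is $O(M\epsilon^22^{-D})$. Pinsker's inequality gives the claim.

(b) The state consists of two bits, *key* and *alive*, both initially 1. In the first $D$ steps, any deviation from $w'$ clears the key. At step $D+j$, action $w_j$ does nothing, action $1-w_j$ clears alive, and a third action $\star$ copies key into alive. The last observation is alive. The reward is 1 if alive equals 1 and $\star$ was never used.

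The logger plays $(w',\star^D)$ and $\pi^*$ plays $(w',w)$. Both stay in state $(1,1)$, so $C^\mu(\pi^*)\le1$. The logs are independent of $w$, which gives the first bound. An episode shows 0 unless its first block is $w'$ or its second block is $w$. A union bound along the run in which every episode shows 0 gives the second.

(c) A hidden bit starts at 1. At step $j\le D$, action $w_j$ preserves it and the other action redraws it uniformly. The final bit is observed and is the reward. Under uniform $\mu$, the bit equals 1 with probability at least $1/2$ at every step. Every action string other than $w$ yields a fair coin. A union bound over the $M$ episodes and the output policy gives the claim.

(d) Here $w\ne0$, and $o_1=y$ is uniform in $\mathbb F_2^D$. Action $a_1=0$ keeps $y$. Action $a_1=1$ secretly redraws it uniformly from $w^\perp$. The agent then enters $z\in\mathbb F_2^D$ and observes $\langle y,z\rangle$. The reward is 1 if $a_1=1$, $z\ne0$ and the observation is 0. Let $\mu$ play $a_1=0$ and uniform $z$. Let $\pi^*$ play $a_1=1$ and $z=w$.

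After $j$ bits of $z$, the predictive state is linear in the conditional law of the pair $(\langle y_{\le j},z_{\le j}\rangle,\,y_{>j})$. Under $\mu$ the history determines this pair. Its coordinates are independent and the second is uniform. The first is 0 with probability at least $1/2$ and, for $j\ge1$, is 1 with probability at least $1/4$.

Under $\pi^*$, every value of the pair has conditional probability at most $2^{j-D}$ if $w_{\le j}\ne0$. Otherwise the first coordinate is 0, and every value has probability at most $2^{j-D+1}$. In both cases the density with respect to the law under $\mu$ is at most 4, so $c\le2$.

Episodes with $a_1=0$ or $z=0$ reveal nothing about $w$. All others yield a fair coin unless $z=w$. The union bound of (c) applies. ∎

## G Auxiliary Lemmas

The first lemma is the standard maximal-determinant argument behind barycentric spanners (Awerbuch and Kleinberg, 2008).

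**Lemma 4.** *Let $N^1\le\dots\le N^{K+1}\le MN^1$ be norms on a space of functions of dimension at most $r$. For each $k$ there is a basis $(e_i)$, depending only on $N^k$, with $N^k(e_i)\le1$ and $|f|\le N^k(f)\sum_i|e_i|$ for all $f$. For all but at most $r\log_2M$ values of $k\le K$, this basis also has $N^{k+1}(e_i)\le2$ for every $i$.*

*Proof.* Among tuples of linear functionals $\xi_i$ with $|\xi_i|\le N^k$, choose one with maximal absolute determinant $\Delta_k$. Let $(e_i)$ be the dual basis. The pointwise bound follows from $f=\sum_i\xi_i(f)e_i$.

Replacing $\xi_i$ by $\xi$ multiplies the determinant by $\xi(e_i)$. Maximality and the Hahn–Banach theorem give $N^k(e_i)\le1$. Likewise, $N^{k+1}(e_i)>2$ implies $\Delta_{k+1}>2\Delta_k$. Finally, $\Delta_k$ is nondecreasing and at most $M^r\Delta_1$. ∎

**Lemma 5.** *Using $\mathrm{poly}(n,r,1/\eta,\log(H|\mathcal O|A/\delta'))$ simulations of $\hat P$ for each $(j,x)$, one can construct second-order cone representable seminorms that satisfy (2) simultaneously, with probability at least $1-\delta'$.*

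*Proof.* Let $\bar g$ be the average of the $2n$ laws $\hat P(\cdot\mid\tau_j^i)$ and $\hat P(\cdot\mid\tau^i_{j-1},x)$. The vector $f=\hat\Psi_ju-(\hat\Psi_{j-1}u')|_x$ satisfies
$$|f|\le2r\sqrt n\,\big(\|u\|+q(o)\|u'\|\big)\,\bar g,\qquad\|f\|_\rho=\mathbb E_{\omega\sim\rho\bar g}\frac{|f(\omega)|}{\bar g(\omega)} .$$
Draw $M$ probes from $\bar T_j$, and $M$ futures for each. Let $d_{j,x}$ be the root mean square, over these probes, of the empirical means of $|f|/\bar g$.

Each sampled term is a seminorm in at most $2n$ variables, bounded by $2r\sqrt n$ on the ball $\|u\|+q(o)\|u'\|\le1$. If $q(o)=0$, the variable $u'$ drops out. Apply Hoeffding's inequality to both averages on an inverse-polynomial net of this ball. The net has log-size $O(n\log(nr/\eta))$, so a polynomial $M$ suffices. Homogeneity and a union bound over $(j,x)$ give (2). ∎
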